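# Convergence of the Projected Surrogate Constraints Method with Locally Tested Step Sizes for Monotone Weights

Claude

*Autonomous unpublished manuscript*

The projected surrogate constraints method (PSC-method) for a linear split feasibility problem in $\mathbb R^n$ may diverge with its original long steps if the problem is infeasible. Cegielski's convergence theorem covers infeasible problems, but only with short steps, computed from a global modulus of the weights and from the norm of the matrix. The usual local step size rules for this iteration rely on a penalty function, which need not exist.

We replace the global bound by a test on two consecutive iterates. The step size has to be at most $\mu$ times a surrogate quotient formed from increments, where $\mu<2$. The displacement has to obey a logarithmic cap, which is automatic for bounded step sizes. If the weights are continuous and monotone and a fixed point exists, then every sequence passing the test is quasi-Fejér monotone. It converges to a fixed point if the step sizes are not square summable. If, in addition, the weights are residually directed on bounded sets, we obtain a convergent backtracking rule with arbitrarily long trial steps, a fixed point residual $o(k^{-1/2})$, and a sequence of weights of finite length. The proof uses finite dimension. It also gives a backtracking rule for forward-backward splitting with a cocoercive operator on $\mathbb R^n$.

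*Keywords:* Split feasibility problem, surrogate constraints, backtracking, cocoercivity, quasi-Fejér monotonicity

*2020 Mathematics Subject Classification:* 65K05, 65K15, 47H05, 90C25

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, let $A=[a_1,\dots,a_m]$ be an $n\times m$ matrix with columns of norm one, and let $b\in\mathbb R^m$. Put $r(x)=A^\top x-b$. The *linear split feasibility problem* (LSFP) asks for a point of the set $M=\{x\in C:r(x)\le0\}$, which may be empty. Given a *weight operator* $w:C\to\mathbb R^m_+$ and step sizes $\gamma_k>0$, the *PSC-method* is

$$x_1\in C,\qquad x_{k+1}=P_C(x_k-\gamma_kAw(x_k)).\tag{1}$$

Here the relaxation parameter is included in $\gamma_k$. We write $r_k=r(x_k)$ and $w_k=w(x_k)$. The fixed point set of $T(x)=P_C(x-\gamma Aw(x))$ is the same for all $\gamma>0$ and is denoted by $\operatorname{Fix}T$.

Yang and Murty [24] proposed, for feasible problems with $C=\mathbb R^n$, relaxations of the long step

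$$\frac{r_k^\top w_k}{\|Aw_k\|^2}.\tag{2}$$

Cegielski [7] treated the infeasible case by short steps. He calls $w$ a *weight strategy* if $r(x)^\top w(x)\le0$ implies $w(x)=0$. He calls it *residually directed* with respect to $D\subset C$, with modulus $\rho>0$, if

$$\|w(x)-w(y)\|^2\le\rho\langle r(x)-r(y),w(x)-w(y)\rangle\tag{3}$$

for $x\in C$, $y\in D$. His main result [7, Theorem 5.1] asserts convergence to a point of $\operatorname{Fix}T\ne\varnothing$ for

$$\gamma_k=\frac{\mu}{\rho\lambda},\qquad \mu\in(0,2),\quad\lambda=\lambda_{\max}(A^\top A).$$

The strategy is assumed there to be residually directed with respect to $\operatorname{Fix}T$ and *compatible*, i.e., $w(x)=w(z)$ with $z\in\operatorname{Fix}T$ forces $x\in\operatorname{Fix}T$. Byrne's CQ-method [6] for the LSFP is the case $w=r_+$.

If (3) holds on all of $C$, then $Aw$ is cocoercive and (1) is a forward-backward method. Its classical theory needs no compatibility, but keeps a global bound on the steps; see [3, Theorem 26.14]. Such a bound has been avoided in two ways.

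- If $Aw$ is the gradient of a convex penalty function, one can use line searches [4] or adaptive rules [13, 16]. Their analysis rests on the values of this function.
- For other operators, one changes the iteration by a second forward step [23], an averaging step [15], a reflection [17, 20], or a projection onto a separating hyperplane [12]. Most of these methods do not even require cocoercivity.

Much less is known for the unchanged iteration without a penalty function. The line search of Giselsson, Fält and Boyd [9] presupposes a known safe step, and accepts a longer one only if it improves the residual of the safe step by a fixed factor. Johnstone and Eckstein [12, Section 1.2] point out that no backtracking version of the forward-backward method is known for general cocoercive operators. The recent line search in [1] also retains a bound given by the global cocoercivity constant.

We give such a version in $\mathbb R^n$. Its test is the quotient (2), formed from increments:

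$$\sigma_k=\frac{(r_{k+1}-r_k)^\top(w_{k+1}-w_k)}{\|A(w_{k+1}-w_k)\|^2},\tag{4}$$

where $\sigma_k=+\infty$ if the denominator vanishes. This is one of the quotients of Barzilai and Borwein [2]. We require $\gamma_k\le\mu\sigma_k$ for a fixed $\mu<2$, together with a mild cap on the displacement. We prove that (1) then converges, provided that $Aw$ is continuous and monotone, $\operatorname{Fix}T\neq\varnothing$ and $\sum_k\gamma_k^2=\infty$. The steps need not be bounded, bounded away from zero, or slowly varying.

This contains [7, Theorem 5.1] for weights satisfying (3) on $C$, in particular for all strategies in [7, Examples 3.15–3.17]. If (3) is assumed with respect to $\operatorname{Fix}T$ only, then locally tested steps can diverge (Example 5.7).

Section 2 describes $\operatorname{Fix}T$ and gives estimates for a single step. Section 3 introduces the assumptions, with examples. Section 4 contains the main argument, which replaces Fejér monotonicity by a dimension count. Section 5 gives the convergence theorem, two step size rules, and counterexamples.

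We use the following notation:

- $\rho_i(x)$ and $\omega_i(x)$ are the coordinates of $r(x)$ and $w(x)$;
- $\tau_+=\max\{0,\tau\}$, applied to vectors by coordinates, and $e=(1,\dots,1)^\top$;
- $P_C$ is the metric projection onto $C$, and $N_C(x)$ is the normal cone, which is empty for $x\notin C$;
- $F=Aw$ and $B=F+N_C$.

## 2. Fixed points and residuals

The characterization of the metric projection gives

$$\operatorname{Fix}T=\{z\in C:0\in B(z)\};$$

cf. [7, Lemma 2.1]. We call $w$ *monotone* if

$$\langle r(x)-r(y),w(x)-w(y)\rangle=\langle x-y,F(x)-F(y)\rangle\ge0\quad\text{for all }x,y\in C.$$

Let $w$ be continuous and monotone. The sum of $N_C$ and a continuous monotone map defined on $C$ is maximal monotone [21, Theorem 3]. Hence $B$ has a closed graph. Moreover, by Minty's theorem [19], for every $\tau>0$ each $x\in\mathbb R^n$ has a representation

$$x=y+\tau q,\qquad y\in C,\quad q\in B(y).\tag{5}$$

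For a sequence generated by (1), put

$$p_k=\frac{x_k-x_{k+1}}{\gamma_k},\qquad u_k=F(x_{k+1})-F(x_k),\qquad g_1=F(x_1),\qquad g_{k+1}=p_k+u_k,$$

$$d_k=\|p_k\|,\qquad s_k=\|x_{k+1}-x_k\|=\gamma_kd_k,\qquad\varepsilon_k=\gamma_k\|u_k\|.$$

We call $d_k$ the *fixed point residual*. If $d_k=0$, then $x_k\in\operatorname{Fix}T$ and the sequence is constant from $x_k$ on.

**Lemma 2.1.** *Let $w$ be monotone and let the steps $\gamma_k>0$ be arbitrary. Then $g_k\in B(x_k)$ and $d_k\le\|g_k\|$. For $y\in C$ and $q\in B(y)$,*

$$\gamma_k\langle q,x_{k+1}-y\rangle\le\gamma_k\langle g_{k+1},x_{k+1}-y\rangle\le\big(\|x_k-y\|+\varepsilon_k-\|x_{k+1}-y\|\big)\|x_{k+1}-y\|.\tag{6}$$

*In particular,*

$$\|x_{k+1}-y\|\le\|x_k-y\|+\varepsilon_k+\gamma_k\|q\|.\tag{7}$$

**Proof.** Clearly $g_1\in B(x_1)$. By (1), $p_k-F(x_k)\in N_C(x_{k+1})$, so $g_{k+1}\in B(x_{k+1})$. Since $g_k-F(x_k)\in N_C(x_k)$, the monotonicity of $N_C$ gives $\langle g_k-p_k,p_k\rangle\ge0$. Hence $d_k\le\|g_k\|$.

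The first inequality in (6) is the monotonicity of $B$. For the second, take the scalar product of the identity

$$\gamma_kg_{k+1}=(x_k-y)+\gamma_ku_k-(x_{k+1}-y)$$

with $x_{k+1}-y$. Inequality (7) follows from (6) and the Cauchy–Schwarz inequality. □

**Remark 2.2.** Lemma 2.1 takes the familiar view of (1) as a proximal point method for $B$ with errors $\varepsilon_k$. Rockafellar [22] assumes that such errors are summable. Han and He [10] assume that the relative errors $\varepsilon_k/s_k$ are square summable. We assume neither. The first property will be a conclusion (Theorem 4.4), while the second fails already for $F(x)=x$, $C=\mathbb R$ and $\gamma_k=1/2$.

## 3. Assumptions for weights and step sizes

**Definition 3.1.** A weight operator $w$ is *locally residually directed* if for every bounded set $D\subset C$ there is a modulus $\rho>0$ such that (3) holds for all $x,y\in D$.

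Such an operator is monotone. It is also continuous, since $\|w(x)-w(y)\|\le\rho\sqrt\lambda\,\|x-y\|$ on $D$.

Put $\varphi(d)=(\ln(2+1/d))^{-4}$ for $d>0$, and $\varphi(0)=0$. This function is increasing.

**Definition 3.2.** The step sizes in (1) are *admissible* if there are $\mu\in(0,2)$ and $\Gamma>0$ such that, for all $k$,

$$\gamma_k\le\mu\sigma_k,\tag{A1}$$

$$s_k\le\Gamma\varphi(d_k).\tag{A2}$$

For given $\mu$ and $\Gamma$, both conditions can be checked as soon as $x_{k+1}$ and $w_{k+1}$ are computed.

**Lemma 3.3.** *If $w$ is monotone and (A1) holds at step $k$, then $\varepsilon_k\le2s_k$ and*

$$d_k^2-d_{k+1}^2\ \ge\ d_k^2-\|g_{k+1}\|^2\ \ge\ -(2-\mu)\langle u_k,p_k\rangle\ \ge\ \frac{2-\mu}{\mu}\|u_k\|^2.\tag{8}$$

**Proof.** The numerator in (4) equals $-\gamma_k\langle u_k,p_k\rangle$. Thus (A1) is equivalent to $\|u_k\|^2\le-\mu\langle u_k,p_k\rangle$, which gives $\|u_k\|\le2d_k$. Now use $d_k^2-\|g_{k+1}\|^2=-2\langle u_k,p_k\rangle-\|u_k\|^2$ and Lemma 2.1. □

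**Remark 3.4.** Under (A1), the sequence $(d_k)$ is nonincreasing. Therefore (A2) holds with some $\Gamma$ if $(\gamma_k)$ is bounded, and even if $(\gamma_kd_k^{\,a})$ is bounded for some $a\in(0,1)$. If (3) holds on $C$, then $\sigma_k\ge1/(\rho\lambda)$. So the constant steps $\mu/(\rho\lambda)$ of [7] are admissible.

**Example 3.5.** Let $\omega_i(x)=f_i(\rho_i(x)_+)$, where $f_i:\mathbb R_+\to\mathbb R_+$ is nondecreasing, vanishes at $0$ and is Lipschitz on bounded intervals. On a bounded set, (3) holds coordinate by coordinate, so $w$ is locally residually directed. Powers $f_i(\tau)=\tau^p$ with $p>1$, which are not covered by [7, Example 3.15], are allowed.

For $w=r_+$, let $J$ be the set of constraints violated at $x_k$ or $x_{k+1}$, and let $A_J$ consist of the corresponding columns. The vector $w_{k+1}-w_k$ is supported on $J$. Hence $\sigma_k\ge1/\lambda_{\max}(A_J^\top A_J)$ if $J\ne\varnothing$, and only these constraints restrict the step in (A1).

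The weights in Example 3.5 have a penalty function. The next ones in general do not.

**Example 3.6.** Define successively

$$\omega_i(x)=\Big(\rho_i(x)-\sum_{l<i}\langle a_i,a_l\rangle\omega_l(x)\Big)_+,\qquad i=1,\dots,m.$$

Then $x-Aw(x)$ is the result of one cycle of projections onto the $m$ half-spaces.

Let $G$ be the lower triangular part of $A^\top A$, including the diagonal, so that $G+G^\top=I+A^\top A$. The vector $v(x)=Gw(x)-r(x)$ is nonnegative and orthogonal to $w(x)$. Hence $2r(x)^\top w(x)=\|w(x)\|^2+\|Aw(x)\|^2$, and $w$ is a weight strategy. Also $\langle v(x)-v(y),w(x)-w(y)\rangle\le0$, which means that

$$2\langle r(x)-r(y),w(x)-w(y)\rangle\ge\|w(x)-w(y)\|^2+\|Aw(x)-Aw(y)\|^2.$$

So $w$ is residually directed with respect to $C$, with modulus $2$.

Let $m=2$ and $C=\mathbb R^n$, with $a_1,a_2$ neither parallel nor orthogonal. On the open set where both weights are positive, the Jacobian of $F$ is

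$$a_1a_1^\top+a_2a_2^\top-\langle a_1,a_2\rangle a_2a_1^\top.$$

This matrix is not symmetric, so $F$ is not a gradient.

For $C=\mathbb R^n$, method (1) with these weights is an extrapolated cyclic projection method. Cegielski and Censor [8] justified long steps for it in the feasible case. The results below need only $\operatorname{Fix}T\ne\varnothing$.

## 4. Quasi-Fejér monotonicity

An admissible step can increase the distance to a fixed point (see Example 5.6). We show that the increases are summable.

Throughout this section, $w$ is continuous and monotone, the steps are admissible, and $z\in\operatorname{Fix}T$. We also suppose that all $d_k>0$, since otherwise the sequence is eventually constant and Theorem 4.4 is trivial.

We group the iterations by the size of the residual. Let

$$\vartheta=\Big(1+\frac{2-\mu}{128}\Big)^{-1/2}\in\big(\tfrac34,1\big),\qquad t_j=\vartheta^jd_1,$$

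$$K_j=\{k:t_{j+1}<d_k\le t_j\},\qquad K_j^\circ=\{k:k\in K_j,\ k+1\in K_j\},\qquad j\ge0.$$

By (8), the *blocks* $K_j$ are consecutive intervals of integers which together contain all indices. Some may be empty, and one may be infinite. The set $K_j\setminus K_j^\circ$ has at most one element. By (A2), there is a constant $c_1$ such that

$$s_k\le c_1(j+1)^{-4}\quad\text{for }k\in K_j.\tag{9}$$

Summing (8) gives

$$\sum_{k\in K_j^\circ}\frac{\|u_k\|^2}{d_k^2}\le\frac{\mu}{2-\mu}\cdot\frac{t_j^2-t_{j+1}^2}{t_{j+1}^2}\le\frac1{64}.$$

Since $\varepsilon_k=s_k\|u_k\|/d_k$, the Cauchy–Schwarz inequality yields

$$\sum_{k\in J}\varepsilon_k\le\frac18\Big(\sum_{k\in J}s_k^2\Big)^{1/2}\quad\text{for every }J\subset K_j^\circ.\tag{10}$$

Finally, define the sets of approximate fixed points

$$Z_j=\{y\in C:\ \|q\|\le t_{j+1}/2\ \text{ for some }q\in B(y)\}.$$

Each of them contains $z$. For $y=z$, the next estimate is of the type used in [10]. To handle an approximate fixed point, we let it move by exact proximal steps.

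**Lemma 4.1.** *If $k\in K_j^\circ$ and $y\in Z_j$, then*

$$\sum_{i\in K_j^\circ,\ i\ge k}s_i^2\le16\|x_k-y\|^2.$$

**Proof.** Put $y_k=y$ and take $q_k\in B(y)$ with $\|q_k\|\le t_{j+1}/2$. Using (5), define for $i\ge k$

$$y_i=y_{i+1}+\gamma_iq_{i+1},\qquad q_{i+1}\in B(y_{i+1}).$$

Monotonicity gives $\langle q_i-q_{i+1},q_{i+1}\rangle\ge0$, so $\|q_i\|$ is nonincreasing.

Put $h_i=x_i-y_i$, and let $i\in K_j^\circ$, $i\ge k$. Then $h_i-h_{i+1}=\gamma_i(p_i-q_{i+1})$ has norm at least $s_i/2$, because $\|q_{i+1}\|\le d_i/2$. Since $p_i+u_i\in B(x_{i+1})$, monotonicity also gives

$$\langle h_i-h_{i+1},h_{i+1}\rangle\ge-\varepsilon_i\|h_{i+1}\|.$$

It follows that

$$\|h_{i+1}\|\le\|h_i\|+\varepsilon_i,\qquad\tfrac14s_i^2\le\|h_i\|^2-\|h_{i+1}\|^2+2\varepsilon_i\|h_{i+1}\|.$$

Fix $l\in K_j^\circ$ with $l\ge k$, and put $\Sigma=(\sum_{i=k}^ls_i^2)^{1/2}$ and $\eta=\sum_{i=k}^l\varepsilon_i$. Summation gives

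$$\tfrac14\Sigma^2\le\|h_k\|^2+2\eta(\|h_k\|+\eta)\le(\|h_k\|+2\eta)^2.$$

By (10), $2\eta\le\Sigma/4$. Therefore $\Sigma\le4\|h_k\|$, and $l$ was arbitrary. □

Put

$$S_j=\Big(\sum_{k\in K_j^\circ}s_k^2\Big)^{1/2},\qquad D_j=1+\|x_1-z\|+\sum_{k\in K_0\cup\dots\cup K_j}\varepsilon_k.$$

These numbers are finite, by Lemma 4.1 with $y=z$ and by (10). The sequence $(D_j)$ is nondecreasing. From (7) with $q=0$ and from Lemma 4.1 we get

$$\|x_k-z\|\le D_j\ \text{ for }k\in K_0\cup\dots\cup K_j,\qquad S_j\le4D_j.\tag{11}$$

Next we show that a block whose displacements are small compared with $S_j$ contains many long chords on a short piece of the path.

**Lemma 4.2.** *Let $N\ge1$ be an integer, let $S_j>0$, and suppose that $s_k\le S_j/(2N)$ for all $k\in K_j$. Then $K_j$ contains indices*

$$\min K_j<k_1<k_1'\le k_2<k_2'\le\dots\le k_N<k_N'$$

*such that*

$$\|x_{k_\nu'}-x_{k_\nu}\|>\frac{S_j}{16}\quad(\nu=1,\dots,N),\qquad\sum_{i=k_1}^{k_N'-1}s_i\le NS_j.$$

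**Proof.** Write $S=S_j$. The hypothesis gives $\sum_{i\in K_j^\circ}s_i\ge2NS$, and $s_i\le S/2$ on $K_j$.

Put $k_0=\min K_j$ and $k_1=k_0+1$. Let $k_{\nu+1}$ be the smallest index with

$$\sum_{i=k_\nu}^{k_{\nu+1}-1}s_i>S/2.\tag{12}$$

Inductively, each sum (12) is at most $S$, so $\sum_{i=k_0}^{k_\nu-1}s_i\le\nu S$. For $\nu\le N$, a length of at least $NS$ therefore remains in $K_j^\circ$. Thus $k_1,\dots,k_{N+1}$ exist and belong to $K_j$. It suffices to find a suitable $k_\nu'\in(k_\nu,k_{\nu+1}]$ for each $\nu\le N$.

Fix $\nu$ and write $x=x_{k_\nu}$. We have

$$\sum_{i=k_0}^{k_\nu-1}s_i^2\le\frac{S}{2N}\cdot NS=\frac{S^2}{2}.$$

Lemma 4.1 then gives $\|x-y\|^2\ge S^2/32$, and so

$$\|x-y\|>S/8\quad\text{for all }y\in Z_j.\tag{13}$$

Apply (5) with $\tau=S/(4t_{j+1})$ to write $x=y+\tau q$. If $\|q\|\le t_{j+1}/2$, then $y\in Z_j$ and $\|x-y\|\le S/8$, contrary to (13). Hence $\|q\|>t_{j+1}/2$ and $\|\tau q\|>S/8$.

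Suppose that $\|x_i-x\|\le S/16$ for all $k_\nu\le i\le k_{\nu+1}$. For these $i$, the vector $x_i-y=\tau q+(x_i-x)$ is nonzero and makes an angle of at most $\pi/6$ with $q$. Consequently,

$$\langle q,x_i-y\rangle\ge\tfrac13t_{j+1}\|x_i-y\|.$$

For $k_\nu\le i<k_{\nu+1}$ we have $\gamma_it_{j+1}\ge\vartheta s_i\ge\frac34s_i$, and $\varepsilon_i\le s_i/8$ by (10). Now (6) gives

$$\|x_{i+1}-y\|\le\|x_i-y\|+\tfrac18s_i-\tfrac14s_i.$$

Summing and using (12), we obtain

$$\|x_{k_{\nu+1}}-x\|\ge\|x-y\|-\|x_{k_{\nu+1}}-y\|>S/16,$$

a contradiction. □

The dimension enters in the next lemma. Controlling a path by its distances to its own later points is an idea known from steepest descent curves [18]. Here these distances are not monotone, and we use only a bound on their variation.

**Lemma 4.3.** *There is a constant $c_2$ such that, for every $\alpha\in(0,1]$, at most $c_2\alpha^{-3/4}$ indices $j$ satisfy $S_j\ge\alpha D_j$.*

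**Proof.** Put $N=\lceil2^{13}n^2\alpha^{-2}\rceil$. Let $L$ be the smallest positive integer such that

$$c_1L^{-4}\le\frac{\alpha}{2N},\qquad\vartheta^{L-1}N\le\frac18.\tag{14}$$

Then $L\le c\,\alpha^{-3/4}$ with $c$ independent of $\alpha$. We show that at most $(n+1)L$ indices satisfy $S_j\ge\alpha D_j$.

Otherwise we can select among them $j_0<\dots<j_n$ with $j_0\ge L$ and with all gaps at least $L$. By (9), (14) and $D_j\ge1$, Lemma 4.2 applies to each selected block $K_j$. It provides $N$ *chords* $v_\nu=x_{k_\nu'}-x_{k_\nu}$, each of length greater than $\alpha D_j/16$.

Let $j<j'$ be two selected indices. Let $v_1,\dots,v_N$ be the chords of $K_j$, with indices $k_\nu,k_\nu'$, and let $v'=y'-y$ be any chord of $K_{j'}$, with endpoints $y,y'$. We claim that

$$\sum_{\nu=1}^N\frac{|\langle v_\nu,v'\rangle|}{\|v_\nu\|\,\|v'\|}\le2^{12}\alpha^{-2}.\tag{15}$$

The endpoint $y$ is an iterate $x_l$ with $l-1,l\in K_{j'}$. By Lemma 2.1 and (8), the vector $g_l\in B(y)$ satisfies

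$$\|g_l\|\le d_{l-1}\le t_{j'}\le\vartheta^{L-1}t_{j+1}.$$

Put $\psi_i=\|x_i-y\|$, and let the following sums run over $k_1\le i<k_N'$. All these $i$ lie in $K_j^\circ$. By (7),

$$\psi_{i+1}-\psi_i\le\varepsilon_i+\vartheta^{L-1}s_i.$$

Using (10), Lemma 4.2, (14) and (11), we get

$$\sum_i(\psi_{i+1}-\psi_i)_+\le\tfrac18S_j+\vartheta^{L-1}NS_j\le\tfrac14S_j\le D_j.$$

Moreover, $\psi_{k_1}-\psi_{k_N'}\le\|x_{k_1}-x_{k_N'}\|\le2D_j$. Hence

$$\sum_i|\psi_{i+1}-\psi_i|=2\sum_i(\psi_{i+1}-\psi_i)_++\psi_{k_1}-\psi_{k_N'}\le4D_j.$$

Since $\psi_i\le2D_{j'}$ on $K_j$, it follows that $\sum_i|\psi_{i+1}^2-\psi_i^2|\le16D_jD_{j'}$. The same bound holds with $y'$ in place of $y$. Now

$$2\langle x_i,v'\rangle=\|x_i-y\|^2-\|x_i-y'\|^2+\|y'\|^2-\|y\|^2,$$

and the index intervals of the chords do not overlap. Therefore

$$\sum_{\nu=1}^N|\langle v_\nu,v'\rangle|\le\sum_i|\langle x_{i+1}-x_i,v'\rangle|\le16D_jD_{j'}.$$

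The lower bounds on the lengths of the chords give (15).

We now choose one chord from each selected block, in the order $j_n,j_{n-1},\dots,j_0$. The first choice is arbitrary. At each later stage, sum (15) over the chords $v'$ already chosen, of which there are at most $n$. For some chord of the current block, the sum of the absolute cosines with these chords is at most

$$\frac{2^{12}n\alpha^{-2}}{N}\le\frac1{2n}.$$

Choose this chord.

After normalization we have $n+1$ unit vectors in $\mathbb R^n$ whose pairwise scalar products have absolute value at most $1/(2n)$. Their Gram matrix is strictly diagonally dominant, so they are linearly independent. This is impossible. □

**Theorem 4.4.** *Let $w$ be continuous and monotone, let $\operatorname{Fix}T\ne\varnothing$, and let the steps in (1) be admissible. Then*

$$\sum_k\gamma_k\|Aw_{k+1}-Aw_k\|<\infty,\qquad\sum_k\|x_{k+1}-x_k\|^2<\infty.$$

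*Consequently, $(x_k)$ is bounded and quasi-Fejér monotone:*

$$\|x_{k+1}-z\|\le\|x_k-z\|+\varepsilon_k\ \text{ for all }z\in\operatorname{Fix}T,\qquad\sum_k\varepsilon_k<\infty.\tag{16}$$

**Proof.** Put $\alpha_j=S_j/D_j\in[0,4]$. By Lemma 4.3,

$$\sum_j\alpha_j=\int_0^4\#\{j:\alpha_j\ge\alpha\}\,d\alpha<\infty.$$

Apply (10) to $K_j^\circ$, and apply $\varepsilon_k\le2s_k$ and (9) to the remaining element of $K_j$, if there is one. For $j\ge1$ this gives

$$D_j\le D_{j-1}+\tfrac18\alpha_jD_j+2c_1(j+1)^{-4}.$$

As $\alpha_j/8\le1/2$, we obtain

$$D_j\le\big(1+\tfrac14\alpha_j\big)\big(D_{j-1}+2c_1(j+1)^{-4}\big).$$

Hence $(D_j)$ is bounded, which means that $\sum_k\varepsilon_k<\infty$. It also follows that

$$\sum_jS_j=\sum_j\alpha_jD_j<\infty.\tag{17}$$

Together with (9), this gives $\sum_ks_k^2<\infty$. The inequality in (16) is (7) with $q=0$. □

## 5. Convergence results

**Theorem 5.1.** *Let $w$ be a continuous monotone weight operator with $\operatorname{Fix}T\ne\varnothing$. Let $(x_k)$ be generated by (1) with admissible steps.*

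*(i) If $\sum_k\gamma_k^2=\infty$, then $(x_k)$ converges to a point of $\operatorname{Fix}T$, and*

$$\operatorname{dist}\big(0,Aw_{k+1}+N_C(x_{k+1})\big)\le d_k=o\big((\gamma_1^2+\dots+\gamma_k^2)^{-1/2}\big).$$

*(ii) If $w$ is locally residually directed, then $\sum_k\gamma_k=\infty$ suffices for convergence to a point of $\operatorname{Fix}T$.*

*(iii) If $w$ is locally residually directed and $\inf_k\gamma_k>0$, then $\sum_k\|w_{k+1}-w_k\|<\infty$.*

**Proof.** We may suppose that all $d_k>0$. By Theorem 4.4, $(x_k)$ is bounded. For $x^*\in\operatorname{Fix}T$ and $k\ge l$, (16) gives

$$\|x_k-x^*\|\le\|x_l-x^*\|+\sum_{i\ge l}\varepsilon_i.$$

So the sequence converges as soon as one of its cluster points lies in $\operatorname{Fix}T$.

(i) The sequence $(d_k)$ is nonincreasing and $\sum_k\gamma_k^2d_k^2<\infty$. Hence $\|g_{k+1}\|\le d_k\to0$. Since $g_{k+1}\in B(x_{k+1})$ and the graph of $B$ is closed, every cluster point is a fixed point. For $k>l$,

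$$d_k^2\sum_{i\le k}\gamma_i^2\le d_k^2\sum_{i\le l}\gamma_i^2+\sum_{i>l}s_i^2.$$

Letting $k\to\infty$ and then $l\to\infty$ proves the rate.

(ii) Let $z\in\operatorname{Fix}T$ and $\psi_k=\|x_k-z\|$. By (6),

$$0\le\gamma_k\langle g_{k+1},x_{k+1}-z\rangle\le\tfrac12(\psi_k^2-\psi_{k+1}^2)+\varepsilon_k\psi_{k+1}.$$

The right-hand sides have bounded partial sums, and $\sum_k\gamma_k=\infty$. Thus, along a subsequence, $\langle g_k,x_k-z\rangle\to0$ and $x_k\to x^*\in C$.

We conclude by the standard argument for paramonotone operators (cf. [11]). Since $g_k-F(x_k)\in N_C(x_k)$, we have $\langle F(x_k),x_k-z\rangle\le\langle g_k,x_k-z\rangle$. Passing to the limit and using (3) on $\{x^*,z\}$, we get

$$0\ge\langle F(x^*),x^*-z\rangle\ge\langle F(z),x^*-z\rangle+\tfrac1\rho\|w(x^*)-w(z)\|^2.$$

Both terms on the right are nonnegative, so both vanish. Therefore $\langle F(x^*),y-x^*\rangle=\langle F(z),y-z\rangle\ge0$ for all $y\in C$, i.e., $x^*\in\operatorname{Fix}T$.

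(iii) Let $\rho$ be a modulus on the bounded set of iterates, and put $c=\big(\rho/((2-\mu)\inf_k\gamma_k)\big)^{1/2}$. By (3) and (8),

$$\|w_{k+1}-w_k\|^2\le-\rho\gamma_k\langle u_k,p_k\rangle\le c^2s_k^2\,\frac{d_k^2-d_{k+1}^2}{d_k^2}.$$

Each of the last fractions is at most $1$, and their sum over $K_j^\circ$ is at most $\vartheta^{-2}-1\le1$. By the Cauchy–Schwarz inequality and (9),

$$\sum_{k\in K_j}\|w_{k+1}-w_k\|\le c\big(S_j+c_1(j+1)^{-4}\big).$$

Now apply (17). □

For merely monotone weights we make no claim that admissible steps exist. For locally residually directed weights they can be found by halving.

**Corollary 5.2.** *Let $w$ be locally residually directed and let $\operatorname{Fix}T\ne\varnothing$. Fix $\mu\in(0,2)$, $\Gamma>0$ and $\gamma_0>0$. In iteration $k$, choose any trial step $\bar\gamma_k\ge\min\{\gamma_0,\gamma_{k-1}\}$. Let $\gamma_k$ be the first of $\bar\gamma_k,\bar\gamma_k/2,\bar\gamma_k/4,\dots$ for which (A1) and (A2) hold at the resulting point. Then each search is finite, $\inf_k\gamma_k>0$, and $(x_k)$ converges to a point of $\operatorname{Fix}T$. Furthermore,*

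$$d_k=o(k^{-1/2}),\qquad\sum_k\|w_{k+1}-w_k\|<\infty.$$

**Proof.** Suppose that $x_1,\dots,x_k$ have been constructed. By Lemmas 2.1 and 3.3, any trial step $\gamma$ at $x_k$ produces a residual $d\le\|g_k\|\le\|g_1\|$. The function $d/\varphi(d)$ is bounded on $(0,\|g_1\|]$. So there is $\gamma'\in(0,1]$, independent of $k$, such that (A2) holds whenever $\gamma\le\gamma'$.

For such $\gamma$, the trial point lies in $\{x\in C:\|x\|\le\|x_k\|+\|g_1\|\}$. Let $\rho$ be a modulus on this set. The quotient (4) at the trial point is then at least $1/(\rho\lambda)$. Thus every $\gamma\le\gamma''=\min\{\gamma',\mu/(\rho\lambda)\}$ is accepted, and the search is finite.

Theorem 4.4, which needs no lower bound on the steps, shows that $(x_k)$ is bounded. Hence one modulus $\rho$, and one $\gamma''$, serve for all $k$. We get $\gamma_k\ge\min\{\bar\gamma_k,\gamma''/2\}$ and, by induction, $\gamma_k\ge\min\{\gamma_0,\gamma''/2\}$. It remains to apply Theorem 5.1. □

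**Remark 5.3.** The rule uses neither $\rho$ nor $\lambda$. One may take for $\bar\gamma_k$ the maximum of $\gamma_0$ and the Yang–Murty step (2), the latter being $0$ if $Aw_k=0$. Under the assumptions of Corollary 5.2, this safeguarded long step method converges whether or not $M$ is empty. If $M\ne\varnothing$ and $w$ is a weight strategy vanishing only on $M$, then $\operatorname{Fix}T=M$ by [7, Corollary 3.13], so the limit solves the LSFP.

With $\bar\gamma_k=2\gamma_{k-1}$, the first $k$ iterations need $2k+\log_2(\gamma_0/\gamma_k)\le2k+O(1)$ trials in total.

If a global modulus exists but is unknown, no step has to be rejected. The form of the next rule is borrowed from extragradient methods; see, e.g., [14].

**Corollary 5.4.** *Let $w$ be residually directed with respect to $C$ and let $\operatorname{Fix}T\ne\varnothing$. Let $\gamma_1>0$, $\mu\in(0,2)$, and*

$$\gamma_{k+1}=\min\{\gamma_k+\eta_k,\ \mu\sigma_k\},\qquad\eta_k\ge0,\quad\sum_k\eta_k<\infty.$$

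*Then $(x_k)$ converges to a point of $\operatorname{Fix}T$, $d_k=o(k^{-1/2})$, and $\sum_k\|w_{k+1}-w_k\|<\infty$.*

**Proof.** We have $\gamma_k\ge\min\{\gamma_1,\mu/(\rho\lambda)\}$ and $\gamma_{k+1}\le\gamma_k+\eta_k$. So $(\gamma_k)$ has a finite positive limit. Fix $\mu'\in(\mu,2)$. For large $k$,

$$\gamma_k\le\frac{\gamma_k}{\gamma_{k+1}}\,\mu\sigma_k\le\mu'\sigma_k.$$

By Remark 3.4, Theorem 5.1 applies to a tail of the sequence. □

**Remark 5.5.** For weights satisfying (3) on $C$, Remark 3.4 and Theorem 5.1 give [7, Theorem 5.1] without compatibility. They also give the finite length of $(w_k)$, which for weights without a penalty function appears to be new even for constant steps.

Continuity of $w$ is not listed in [7, Theorem 5.1], but it is used in the proof and cannot be omitted. Take $C=\mathbb R$, $A=1$ and $b=0$. Let $w(x)=x_+$ for $x\le1$ and $w(x)=x-1$ for $x>1$. This strategy is compatible and has modulus $1$ with respect to $\operatorname{Fix}T=(-\infty,0]$. Yet $x_1=2$ and $\gamma_k=1/2$ give $x_k\to1\notin\operatorname{Fix}T$.

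The next two examples concern the assumptions of Theorem 5.1.

**Example 5.6.** Let $C=\mathbb R$, $A=[1,-1]$ and $w=r_+$.

(a) *The value $\mu=2$ is not allowed.* For $b=0$ we have $F(x)=x$ and $\sigma_k=1$. The steps $\gamma_k=2$ generate $x_k=(-1)^k$ from $x_1=-1$.

(b) *For $\mu\in(1,2)$, the function $\varphi$ in (A2) cannot be replaced by a constant.* Let $b=e$, so that $\operatorname{Fix}T=[-1,1]$, and let $\theta=\mu-1$. The divergent sequence $x_k=(-1)^k(1+\theta^k)$ satisfies $F(x_k)=(-\theta)^k$. It is generated by (1) with

$$\gamma_k=(2+\theta^k+\theta^{k+1})\theta^{-k}=\mu\sigma_k,$$

and $s_k\le4$ for all $k$. Note also that step $k$ increases the distance to the fixed point $(-1)^k$, although any single step satisfies (A2) for large $\Gamma$.

**Example 5.7.** *Monotonicity cannot be replaced by residual orientation with respect to $\operatorname{Fix}T$.* Identify $C=\mathbb R^2$ with the complex plane, and let $A=[I,-I]$ and $b=-e$. Put

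$$\tau(x)=\max\{1,|x|\}^{-5},\qquad\zeta=\tau\Big(\frac\tau4+\mathrm i\sqrt{1-\frac{\tau^2}{16}}\Big),\qquad F(x)=\zeta(x)x.$$

As $|F|\le1$, the formula $w=(e+F/2,\ e-F/2)$ defines a continuous weight operator with $Aw=F$. We have $\langle x,F(x)\rangle=|F(x)|^2/4$ and $r(x)^\top w(x)=\langle x,F(x)\rangle+4>0$. Thus $w$ is a compatible weight strategy with modulus $2$ with respect to $\operatorname{Fix}T=\{0\}$.

Let $\gamma_k=1$ and $|x_1|\ge1$, and write $\tau=\tau(x_k)$. Then $|x_{k+1}|^2=(1+\tau^2/2)|x_k|^2$, so $|x_k|$ increases to infinity. The number

$$\kappa=\frac{F(x_{k+1})}{F(x_k)}=(1-\zeta(x_k))\frac{\zeta(x_{k+1})}{\zeta(x_k)}$$

satisfies $|\kappa|^2=(1+\tau^2/2)^{-4}$ and $|1-\kappa|=\tau+O(\tau^2)$. Hence

$$\sigma_k=\operatorname{Re}\frac1{1-\kappa}=\frac12+\frac{1-|\kappa|^2}{2|1-\kappa|^2}=\frac32+O(\tau).$$

For large $|x_1|$, the steps of this divergent sequence are therefore admissible with $\mu=1$.

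**Remark 5.8.** The results extend to forward-backward splitting. Let $H$ be a maximal monotone operator on $\mathbb R^n$, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone. Then $B=F+H$ is maximal monotone [21]. Suppose that $B$ has a zero, and consider

$$x_1\in\operatorname{dom}H,\qquad x_{k+1}=(I+\gamma_kH)^{-1}(x_k-\gamma_kF(x_k)).$$

Take any $g_1\in B(x_1)$, and put $\sigma_k=\langle u_k,x_{k+1}-x_k\rangle/\|u_k\|^2$, with the convention of (4).

Lemma 2.1 holds with $H$ in place of $N_C$. Lemma 3.3, Section 4 and Theorem 5.1(i) use nothing else about the problem except the maximal monotonicity of $B$. So Theorems 4.4 and 5.1(i) remain true, with the zeros of $B$ in place of $\operatorname{Fix}T$.

Suppose also that on each bounded set $\langle F(x)-F(y),x-y\rangle\ge\beta\|F(x)-F(y)\|^2$ for some $\beta>0$. Then the proof of Corollary 5.2, with $\beta$ in place of $1/(\rho\lambda)$, gives convergence of the backtracking method to a zero of $B$, with $d_k=o(k^{-1/2})$. In finite dimension, this supplies the procedure noted as missing in [12].

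We make no claim for infinite-dimensional spaces, and we do not know whether (A2) can be omitted when $\mu\le1$.
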